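# A note on the amount and timing of experimentation under risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note studies a two-armed Poisson bandit in which the decision maker switches freely between arms and has a smooth, increasing, concave utility over the present value of his payoffs. He never experiments less, in total, than a risk-neutral decision maker. All such decision makers experiment by exactly the risk-neutral amount if and only if the risky lump-sum is at least as large as the safe one. In that case curvature of utility shows up in timing instead: under a regularity condition, an unsuccessful experiment is never completed, and its unfinished part reveals the Arrow–Pratt coefficient. The lower bound, and the invariance under large risky lump-sums, extend to general priors with bounded support.

*JEL classification:* D81; D83

*Keywords:* Experimentation; Risk aversion; Delay

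## 1. Introduction

This note asks how much a decision maker (DM) experiments when the risk he dislikes is the risk in his lifetime earnings.

Keller, Novák and Willems (2019) study a safe arm that pays lump-sums $s$ and a risky arm that, if good, pays lump-sums $h$. They find that greater risk aversion reduces experimentation when $h>s$, in line with Chancelier et al. (2009), but increases it when $h<s$. Their DM applies a concave function to each lump-sum and adds up the results. He therefore does not mind that an unknown arm makes his payoffs correlated over time, so that a whole lifetime can turn out well or badly.

We keep their two arms and apply the concave function to the present value of all lump-sums. This varies risk aversion while holding fixed the ranking of sure streams, as proposed by Kihlstrom and Mirman (1974).

One would expect such a DM to give up on the risky arm too soon. We show that, with smooth utility and free switching between arms, he never does. When $h\ge s$, he experiments by *exactly* the risk-neutral amount, however risk averse he is. When $h<s$, some risk-averse DMs experiment strictly more, with positive probability. On an explicit part of the latter region, all DMs whose utility has a continuous, negative and bounded second derivative do so almost surely. For that class of utilities and $h\ge s$, we also find the exact asymptotic rate at which experimentation is postponed.

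It is known that a DM with smooth utility over a discounted sum becomes nearly risk neutral at late dates. Jaquette (1976) and Bäuerle et al. (2026) establish ultimately stationary optimal policies for exponential utility in finite Markov decision processes, and Moghimi et al. (2026) prove asymptotic risk neutrality for smooth utilities. Our lower bound builds on this idea. The other results do not follow from it, because they concern either the whole history of play or the one belief at which a risk-neutral DM is indifferent. In bandit problems, Denardo et al. (2007) obtain index rules for exponential utility of undiscounted rewards, and Chen et al. (2022) study approximate optimality over long horizons.

## 2. A bandit model with utility over present values

Time is continuous and payoffs are discounted at rate $r>0$. At date $t$ the DM devotes a fraction $k_t\in[0,1]$ of his resource to the risky arm, as in Keller et al. (2005). A strategy is a process $k$ that is predictable with respect to the history of payoffs.

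The safe arm pays $s>0$ at rate $1-k_t$. The risky arm pays $h>0$ at rate $\lambda k_t$ if it is good, and never pays if it is bad. Its first payoff is called a breakthrough. Until then, the belief that it is good follows $\dot p_t=-\lambda k_tp_t(1-p_t)$.

Let $X$ be the present value of all payoffs received. The DM maximizes $\mathbb E\,U(X)$.

**Assumption 1.** $\lambda h>s$, and $U:[0,\infty)\to\mathbb R$ is concave and continuously differentiable with $U'>0$.

We call $U$ *regular* if, in addition, $U''$ is continuous, negative and bounded. We then write $A=-U''/U'$ for Pratt's (1964) coefficient. Constant absolute risk aversion is regular, as is constant relative risk aversion with positive initial wealth. Appendix A shows that optimal strategies exist.

To a risk-neutral DM who would otherwise use the safe arm, a breakthrough is worth

$$H=h+\frac{\lambda h-s}{r}.$$

He experiments at full speed until his belief reaches $p^*=s/(\lambda H)$, and then stops (Keller et al., 2005). We fix a prior $p_0\in(p^*,1)$, so that the time he spends on a bad arm is

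$$T^*=\frac1\lambda\log\frac{p_0(1-p^*)}{(1-p_0)p^*}.$$

For any strategy, let $K_t=\int_0^tk_u\,du$ and $T=K_\infty$. The *amount of experimentation* is the value of $T$ when the arm is bad.

One more constant is needed:

$$\Delta=H(H-s)+\frac{\lambda h^2-s^2}{2r}. \tag{1}$$

Compared with always playing safe, experimenting for an instant $dt$ at belief $p^*$ leaves the mean of $X$ unchanged and changes its variance by $(s/H)\Delta\,dt$.

If $h\ge s$, then $\Delta>0$. If $h<s$, then $\Delta$ is a convex quadratic in $\lambda$ that is negative at $\lambda=s/h$. In that case there is a threshold $\bar\lambda>s/h$ such that $\Delta<0$ exactly when $\lambda<\bar\lambda$.

## 3. The effects of risk aversion

Our main result concerns the amount of experimentation.

**Proposition 1.** *Suppose the risky arm is bad. For every $U$, every optimal strategy has $T\ge T^*$ almost surely. Moreover, under every optimal strategy:*

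*(a) when $h\ge s$, $T=T^*$ almost surely, for every $U$;*

*(b) when $h<s$, $T>T^*$ with positive probability, for some regular $U$;*

*(c) when $\Delta<0$, $T>T^*$ almost surely, for every regular $U$;*

*(d) when $\Delta>0$, $T=T^*$ almost surely for $U(x)=-e^{-ax}$ and all sufficiently small $a>0$.*

The lower bound and part (a) are proved in Appendix B, for general priors over the arrival rate. They therefore also hold when bad arms sometimes pay, as in Keller and Rady (2010). Part (c) is proved in Appendix C, and parts (b) and (d) in Appendix D.

To understand the lower bound, consider a DM who finds a profitable experiment too risky. By postponing it he scales its mean by $e^{-rt}$ and its variance by $e^{-2rt}$. At some date it becomes worth running, so he does not discard it.

The remaining question is whether he also runs unprofitable experiments. At $p^*$, experimenting trades a chance of $s$ for a smaller or larger chance of a gain with mean $H$. When $h\ge s$, this trade spreads out his payoff, and no risk-averse DM goes further.

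When $h<s$, the present value of the safe arm has a thicker upper tail than that of a good risky arm. Part of the safe arm's mean then comes from outcomes in which the DM is very rich. A DM who attaches little weight to those outcomes goes beyond $p^*$. When $\Delta<0$, experimenting at $p^*$ even lowers the variance of $X$, and every regular DM goes beyond it.

In case (a), risk aversion affects only the timing of the experiment.

**Proposition 2.** *Let $h\ge s$, let $U$ be regular, and suppose the risky arm is bad. Under every optimal strategy, almost surely, $K_t<T^*$ for all $t$ and*

$$\lim_{t\to\infty}e^{rt}\,(T^*-K_t)=\frac{\Delta}{\lambda H-s}\,A(X). \tag{2}$$

The proof is in Appendix C. The idea is that an instant of experimentation at belief $p^*+z$, carried out when the discount factor is $d$, has a value roughly proportional to $zd-\beta d^2/2$, where $\beta=p^*\Delta A/H$. The best date for it satisfies $d=z/\beta$. Beliefs therefore track $p^*+\beta e^{-rt}$.

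## 4. Discussion

In Keller, Novák and Willems (2019), the odds at the cut-off belief equal $r/(r+\lambda)$ times the odds at the myopic cut-off, whatever the utility function. Their ranking of DMs is thus the same as the ranking of DMs who ignore the value of information. Proposition 1 shows that their dividing line $h=s$ survives when the DM cares about lifetime risk, although for a different reason. What disappears is the intuitive half of their result, since risk aversion no longer reduces experimentation when $h>s$.

They also associate the reversal with fast arrival of information. Here, for $h<s$, the reversal holds for all regular DMs when $\lambda<\bar\lambda$, and fails for some when $\lambda>\bar\lambda$. We leave open whether it holds for all of them at $\lambda=\bar\lambda$.

The two kinds of curvature can be combined. If each lump-sum first passes through their function $u$, our results apply with $u(s)$ and $u(h)$ in place of $s$ and $h$, and their DM becomes the benchmark.

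Our results also sharpen their warning about inferring preferences from actions. When $h\ge s$, neither the total time spent on a bad arm nor the probability of discovering a good one says anything about $U$. An observer who arrives late is actively misled. Of two DMs with constant absolute risk aversion, (2) shows that the more risk-averse one eventually has more experimentation ahead of him. An observer who knows the parameters and sees the whole unsuccessful history can, however, recover $A(X)$ exactly.

A fixed amount of experimentation spread over infinite time is familiar from Keller et al. (2005) and Bonatti and Hörner (2011), where it is caused by free-riding. Proposition 2 produces this pattern with a single player.

Finally, the DM must be able to return to the risky arm, and he keeps the same utility over date-0 present values throughout. We make no claim about irreversible exit or about stationary recursive preferences.

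## Appendix A. The gain from experimenting

Let $X_S$ and $X_R$ be the present values of always using the safe arm and of always using a good risky arm. Their means are $s/r$ and $\lambda h/r$, and their variances are $s^2/2r$ and $\lambda h^2/2r$. We generate the payoffs of any strategy by thinning these two Poisson streams. Then $X\le\bar X:=X_S+X_R$, which has all exponential moments, and $X\le X_S$ when the arm is bad. We write $\mathbb E_0$ for expectation given a bad arm, and $M$ for a constant that may change from line to line.

As in Bäuerle and Rieder (2014), the state $(\delta,w,p)$ includes the current discount factor $\delta$ and the present value $w$ collected so far. Its path is denoted by $(\delta_t,W_t,p_t)$. Define

$$V(\delta,w,p)=\sup\mathbb E\,U(w+\delta X),\qquad \phi(\delta,w)=\mathbb E\,U(w+\delta X_S),\qquad G=V-\phi\ge0 .$$

**Lemma 1.** *An optimal strategy exists at every state.*

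**Proof.** The function $V$ is continuous and equals $U(w)+O(\delta)$. Up to the next payoff, a strategy is a deterministic function $k$, and these functions form a weak\*-compact metrizable set. Conditioning on the next payoff, as is standard for piecewise-deterministic problems (Davis, 1993), gives

$$V-U(w)=\sup_k\int_0^\infty\big[k_t\,a(t,K_t)+(1-k_t)\,b(t,K_t)\big]dt.$$

Here $a$ and $b$ are $O(e^{-rt})$ and are continuous in their arguments and in the state. Weak\* convergence of $k$ implies locally uniform convergence of $K$. The supremum is therefore attained, by a measurable selection.

Use this selection after each payoff. Then $V$, evaluated at successive payoffs, is a martingale dominated by $M(1+\bar X)$. It converges to $U(W_\infty)$, so the strategy is optimal. □

The gains from a breakthrough and from a safe payoff, and the net flow gain from experimenting, are

$$B=V(\delta,w+\delta h,1)-\phi(\delta,w),\qquad L=\phi(\delta,w+\delta s)-\phi(\delta,w),\qquad v=\lambda pB-L .$$

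Note that $B>0$ and $|v|\le M\delta$. Since $\phi(\delta_t,W_t)$ is a martingale under safe play, $r\delta\phi_\delta=L$.

**Lemma 2.** *For $p<1$, any strategy that is optimal after a breakthrough satisfies*

$$\begin{aligned}\mathbb E\,U(w+\delta X)-\phi(\delta,w)&=\mathbb E_0\int_0^\infty k_t\,\frac{1-p}{1-p_t}\,v(\delta_t,W_t,p_t)\,dt\\&=\mathbb E_0\int_{p_\infty}^{p}\frac{1-p}{\lambda y(1-y)^2}\,v\big(\delta(y),W(y),y\big)\,dy,\end{aligned}\tag{3}$$

*where $\delta(y)$ and $W(y)$ are evaluated when the belief first reaches $y$.*

**Proof.** Consider the process that equals $\phi(\delta_t,W_t)$ until the breakthrough, and is then frozen at the continuation value. Before the breakthrough its drift is $-L+(1-k)L+k\lambda p_tB=kv$. The mean of its limit is the strategy's expected utility. Histories without a breakthrough by date $t$ have likelihood $1-p+pe^{-\lambda K_t}=(1-p)/(1-p_t)$ relative to the bad state. This gives the first line. The second follows by substituting $y=p_t$. □

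The same calculation applies after a breakthrough. With $\phi_R(\delta,w)=\mathbb E\,U(w+\delta X_R)$, it gives

$$V(\delta,w,1)-\phi_R(\delta,w)=\sup\mathbb E\int_0^\infty(1-k_t)\,\ell(\delta_t,W_t)\,dt, \tag{4}$$

where

$$\ell=\phi_R(\delta,w+\delta s)-\phi_R(\delta,w)-\lambda\big[\phi_R(\delta,w+\delta h)-\phi_R(\delta,w)\big].$$

Equations (3) and (4) remain valid if $U$ has a kink. Indeed, $X_S$ and $X_R$ have no atoms, so $\phi$ and $\phi_R$ remain continuously differentiable.

## Appendix B. Generalizing Proposition 1(a)

Let the risky arm pay $h$ at an unknown rate $\Lambda\ge0$. The prior is non-degenerate, and the largest point $\lambda<\infty$ of its support satisfies $\lambda h>s$. The proof of Lemma 1 is unchanged.

Let $m(n,x)$ be the posterior mean of $\Lambda$ after $n$ payoffs in $x$ units of time on the risky arm. The risk-neutral option value of that arm is

$$\Omega(n,x)=\sup_\tau\mathbb E\int_0^\tau e^{-ry}\,(hm-s)\,dy,$$

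where the arm is run from $(n,x)$ until the stopping time $\tau$.

The function $\Omega$ is bounded. It is Lipschitz in $x$, because the posterior is Lipschitz in $x$ in total variation. The mean $m$ is non-decreasing in $n$ and non-increasing in $x$. The same is true of $\Omega$, because two counting processes with intensity $m$ that start in ordered states can be coupled so as to stay ordered.

Hence $\Omega(n,x)=0$ exactly when $x\ge x_n$, for some $x_n\in[0,\infty]$. Let $\tau^*$ be the time on the risky arm at which $\Omega$ first vanishes. This is when a risk-neutral DM with the same record of risky payoffs quits.

**Proposition 3.** *For every $U$, every optimal strategy has $T\ge\tau^*$ almost surely. If $h\ge s$, then $T=\tau^*$ almost surely.*

**Proof.** *Lower bound.* Let $\mathbb E_t$ denote expectation given the history at $t$, let $\Omega_t$ be the current option value, and put $Z_t=e^{rt}(X-W_t)$. By concavity,

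$$\mathbb E_tU(X)\le U(W_t)+\delta_tU'(W_t)\,\mathbb E_tZ_t .$$

Again by concavity, switching to the risk-neutral rule at $t$ yields at least

$$U(W_t)+\delta_t\big[U'(W_t)(s/r+\Omega_t)-\epsilon(\delta_t,W_t)\big],$$

where $\epsilon(\delta,w)=\mathbb E\big[\bar X\,(U'(w)-U'(w+\delta\bar X))\big]$. As $\delta\to0$, this error vanishes uniformly for bounded $w$. Since $W_t\to X<\infty$ and $U'(X)>0$, optimality gives

$$\mathbb E_tZ_t\ge s/r+\Omega_t-o(1)$$

almost surely along integer dates. On the other hand,

$$\mathbb E_tZ_t\le s/r+\lambda h\,\mathbb E_t\min\{T-K_t,\,1/r\}.$$

If uniformly bounded random variables $\xi_t$ converge almost surely to $\xi$, then $\mathbb E_t\xi_t\to\mathbb E_\infty\xi$ almost surely (Blackwell and Dubins, 1962). The last term therefore vanishes in the limit on $\{T<\infty\}$, so $\Omega_t\to0$ on that event. There the total number $n$ of risky payoffs is finite, and continuity gives $\Omega(n,T)=0$. Hence $T\ge\tau^*$.

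*Upper bound.* Let $h\ge s$, and define

$$J=h+\Omega(n+1,x)-\Omega(n,x)\ge s,\qquad \Gamma=mJ+\Omega_x-r\Omega-s .$$

The Bellman equation of the stopping problem gives $\Gamma=0$ for $x<x_n$ and $\Gamma\le0$ for $x>x_n$. In the latter region the posterior is non-degenerate, since a degenerate posterior must sit at $\lambda$, where $\Omega>0$. Thus $\Gamma=m\,(h+\Omega(n+1,x))-s$ is strictly decreasing there, and $\Gamma<0$ for $x>x_n$.

Take any strategy and put $Y_t=W_t+\delta_t\Omega_t$. The drift of $\phi(\delta_t,Y_t)$ is

$$-kL+km\big[\phi(\delta,Y+\delta J)-\phi(\delta,Y)\big]+\delta\phi_w\,(k\Omega_x-r\Omega),$$

with $L$ and $\phi_w$ evaluated at $(\delta,Y)$. Concavity and $J\ge s$ bound the square bracket by $JL/s$. Concavity also gives $\delta\phi_w\ge L/s$, while $k\Omega_x-r\Omega\le k(\Omega_x-r\Omega)\le0$. The drift is therefore at most

$$k\,(L/s)\,\Gamma\le0 .$$

So $\phi(\delta_t,Y_t)$ is a uniformly integrable supermartingale with limit $U(X)$.

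Suppose $K$ reaches $\tau^*$ at a finite date. At that date $Y=W$, so the supermartingale equals the payoff from playing safe forever. Under an optimal strategy its drift must vanish from then on. If $T>\tau^*$, however, the DM almost surely spends positive time on the risky arm with $x>x_n$ before its next payoff, and the drift is strictly negative there. Hence $T\le\tau^*$. □

For a prior on $\{0,\lambda\}$ and a bad arm, $\tau^*=T^*$. This proves the first claim of Proposition 1 and part (a). We now return to that prior.

When $h\ge s$, the supermartingale shows that $V\le\phi(\delta,w+\delta\Omega)$ at every state. In particular,

$$G(\delta,w,p^*)=0,\qquad B\le\phi(\delta,w+\delta H)-\phi(\delta,w). \tag{5}$$

Since $H>s$, strict concavity of $U$ then implies $B<HL/s$. Thus

$$v(\delta,w,p^*)<0\quad\text{for all }\delta>0,\ w\ge0,\quad\text{if }h\ge s\text{ and }U\text{ is regular}. \tag{6}$$

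## Appendix C. Experimentation at late dates

Throughout this appendix, $U$ is regular and $\Delta\ne0$. Write

$$q=p-p^*,\qquad \rho=|q|+\delta,\qquad \beta=\frac{p^*\Delta A(w)}{H},\qquad \kappa=\frac{HU'(w)}{p^*(1-p^*)} .$$

All estimates are uniform for $w$ in a bounded set.

**Lemma 3.** *As $\delta\to0$, uniformly in $p$,*

$$v=\lambda HU'(w)\big[q\delta-\beta\delta^2/2\big]+o(\delta\rho). \tag{7}$$

*As $\rho\to0$ with $q\ge0$,*

$$G=\kappa\hat G+o(\delta\rho^2),\qquad \hat G=\int_{-\infty}^q\max_{0\le d\le\delta}\big(zd-\beta d^2/2\big)\,dz. \tag{8}$$

Explicitly,

$$\hat G=\frac{q^3-\big((q-\beta\delta)^+\big)^3}{6\beta}\quad\text{if }\beta>0,\qquad\hat G=\frac{\delta(q-\beta\delta/2)^2}{2}\quad\text{if }\beta<0.$$

**Proof.** In (4), $\ell\le M\delta$ everywhere, and $\ell/\delta\to(s-\lambda h)U'(w)<0$ uniformly for bounded $w$. For small $\delta$ it follows that

$$0\le V(\delta,w,1)-\phi_R(\delta,w)\le M\delta\Pr(\delta\bar X>1)=O(\delta^3).$$

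Taylor's theorem now gives

$$B=\delta U'H+\tfrac12\delta^2U''\Big[H^2+\frac{2sH}{r}+\frac{\lambda h^2-s^2}{2r}\Big]+o(\delta^2),$$

$$L=\delta U's+\tfrac12\delta^2U''\Big[s^2+\frac{2s^2}{r}\Big]+o(\delta^2).$$

Substituting into $v=\lambda qB+(s/H)B-L$ yields (7).

For (8) we use (3). The event $\{\delta X_S>\sqrt\delta\}$ has probability $O(\delta^3)$, so it contributes $O(\delta^4)$ under any strategy. Off this event, $W_t\in[w,w+\sqrt\delta]$ for all $t$, and (7) holds along the path with $U'$ and $\beta$ frozen at $w$. Beliefs below $p^*-M\delta$ contribute negatively. On $[p^*-M\delta,p]$, the weight in (3) is $1/(\lambda p^*(1-p^*))+o(1)$. Maximizing over the discount factor separately at each belief gives the upper bound.

For the lower bound, use the following deterministic rule until a breakthrough.

- If $\beta<0$, experiment at full speed until $q_t=\beta\delta/2$, and then stop.
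- If $\beta>0$, wait or experiment at full speed, as required, until $q_t=\beta\delta_t$. Then maintain this equality, which takes $k_t=O(\rho)\le1$.

Each full-speed phase lasts $O(\rho)$. Every belief that is passed is therefore passed at a discount factor within $O(\delta\rho)$ of the maximizer in (8), and the remaining beliefs contribute nothing to $\hat G$. The resulting loss is $O(\delta\rho^3)$. □

To pass from values to actions we use an envelope argument, in the spirit of Milgrom and Segal (2002). Fix a strategy that is optimal at $(\delta,w,p)$. Let $g(\delta',p')$ be its gain over safe play when it is used at $(\delta',w,p')$ instead. Then $g\le G$, with equality at $(\delta,p)$. The function $g$ is affine in $p'$ and twice continuously differentiable in $\delta'$. Write $G^+=G(\delta,w+\delta s,p)$.

**Lemma 4.** *Along any optimal strategy, almost surely and at almost every date before a breakthrough:*

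*(i) if $k<1$, then $r\delta g_\delta=G^+-G$;*

*(ii) if $k>0$, then $v\ge\lambda pG+\lambda p(1-p)g_p-G$;*

*(iii) if $k>0$ and $q\le\lambda p(1-p)$, then $v\ge0$.*

**Proof.** Let $\Sigma_t=\exp\big(-\int_0^t(\lambda p_uk_u+1-k_u)\,du\big)$ be the probability of no payoff by $t$. By (3) and the principle of optimality,

$$G(\delta,w,p)\ge\int_0^t\Sigma_u\big[k_uv+(1-k_u)G^+\big]du+\Sigma_t\,G(\delta_t,w,p_t), \tag{9}$$

with equality along an optimal strategy. Take $k\equiv0$ or $k\equiv1$, use $G\ge g$, and let $t\to0$. This gives

$$a_S:=-r\delta g_\delta+G^+-G\le0,\qquad a_R:=-r\delta g_\delta+v-\lambda pG-\lambda p(1-p)g_p\le0 .$$

Along an optimal path, equality in (9) makes $G$ absolutely continuous between payoffs, with derivative $-k(v-\lambda pG)-(1-k)(G^+-G)$ almost everywhere. Since $G-g$ is minimized at the current state, this derivative also equals $-r\delta g_\delta-k\lambda p(1-p)g_p$.

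Thus $(1-k)a_S+ka_R=0$, which proves (i). If $k>0$, then $a_R=0\ge a_S$, and $G^+\ge0$ gives (ii).

For (iii), suppose first that $h<s$, so that $\lambda>1$. Since $g(\delta,0)\le0$, we have $G\le pg_p$. The right side of (ii) is then at least $(\lambda-1)G\ge0$.

If $h\ge s$, Proposition 3 allows us to assume $q>0$. By (5), $g(\delta,p^*)\le0$. Hence $0\le G\le qg_p\le\lambda p(1-p)g_p$, and (ii) again gives $v\ge0$. □

**Lemma 5.** *If $q\ge0$ and $\rho$ is small, then $|g_{\delta\delta}(\delta',p)|\le M\rho$ for all $\delta'\le\delta$.*

**Proof.** We have $g_{\delta\delta}=\mathbb E[f(X)-f(X_S)]$, where $f(x)=x^2U''(w+\delta'x)$. Let $\zeta$ be the first date at which a safe payoff is forgone or a breakthrough occurs. Its intensity is at most $(1+\lambda)k_t$, and $X=X_S$ on $\{\zeta=\infty\}$. Therefore

$$|g_{\delta\delta}|\le M\,\mathbb E[\bar X^2;\ \zeta<\infty].$$

Let $\sigma$ be the first date at which the part of $\delta X_S$ accrued so far exceeds 1. Then $\mathbb E[\bar X^2;\sigma<\infty]\le\delta\,\mathbb E\bar X^3$.

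Before $\zeta\wedge\sigma$ we have $W_t\le w+1$. By (7) and Lemma 4(iii), the belief stays above $p^*-M\delta$ during this time, so $K_{\zeta\wedge\sigma}\le M\rho$. Given both Poisson streams up to $\zeta$, the mean of $\bar X^2$ is at most $M(1+y^2)$, where $y\le\bar X$ is the part of $\bar X$ accrued before $\zeta$. Hence

$$\mathbb E[\bar X^2;\ \zeta<\infty,\ \zeta\le\sigma]\le M\,\mathbb E\big[K_{\zeta\wedge\sigma}(1+\bar X^2)\big]\le M\rho .\qquad\square$$

**Lemma 6.** *Fix $\eta>0$. Along any optimal strategy, almost surely and at almost every date with $q\ge0$ and $\rho$ sufficiently small,*

$$k=1\ \text{ if }\ q-\beta\delta\ge\eta\rho,\qquad\qquad k=0\ \text{ if }\ q-\beta\delta\le-\eta\rho .$$

**Proof.** Let $a\in(1/2,1)$ be a constant, to be chosen close to 1.

Suppose $q-\beta\delta\ge\eta\rho$. For either sign of $\beta$, the explicit formulas give $\hat G_\delta\ge\eta^2\rho^2/32$ on $[a\delta,\delta]$. By $g\le G$ and Lemma 5,

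$$G(\delta,w,p)-G(a\delta,w,p)\le(1-a)\delta g_\delta+M\rho(1-a)^2\delta^2 .$$

With (8), this yields

$$\delta g_\delta\ge\delta\rho^2\big[\kappa\eta^2/32-M(1-a)-o(1)\big].$$

For $a$ near 1 and $\rho$ small, the bracket exceeds a positive constant. But (8) and the continuity of $\kappa$ and $\beta$ give $G^+-G=o(\delta\rho^2)$. Lemma 4(i) therefore rules out $k<1$.

Now suppose $q-\beta\delta\le-\eta\rho$. Then $\beta>0$ and $\rho=O(\delta)$. If $q\le\beta\delta/4$, then $v<0$ by (7), and Lemma 4(iii) gives $k=0$. Otherwise $q$ is of the same order as $\delta$. Since $g$ is affine in the belief, (8) gives

$$g_p\ge\frac{G(\delta,w,p)-G(\delta,w,p^*+aq)}{(1-a)q}\ge\frac{\kappa a^2q^2}{2\beta}-o(\delta^2).$$

If $k>0$, then Lemma 4(ii), (7) and $G=O(\delta^3)$ imply $q\delta-\beta\delta^2/2\ge a^2q^2/(2\beta)-o(\delta^2)$. This rearranges to

$$(\beta\delta-q)^2\le(1-a^2)q^2+o(\delta^2),$$

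which is impossible when $1-a^2<\eta^2$ and $\rho$ is small. □

**Proof of Proposition 1(c).** On the event $\{T=T^*\}$ we have $q_t\downarrow0$ and $\beta(W_t)\to\beta(X)<0$. Lemma 6 then gives $k_t=1$ at almost all late dates, which contradicts $T<\infty$. The event is therefore null, and $T\ge T^*$ completes the proof. □

**Proof of Proposition 2.** Suppose the belief first reaches $p^*$ at a finite date. By (6) and continuity, $v<0$ just before that date. Lemma 4(iii) then says that the belief does not move there, a contradiction. Together with Proposition 1(a), this gives $q_t>0$ for all $t$ and $q_t\to0$.

Put $Q_t=q_t/\delta_t>0$ and fix $\varepsilon>0$. Since $\beta(W_t)\to\beta(X)>0$, Lemma 6 has two consequences at almost all late dates.

- If $Q_t\ge\beta(X)+\varepsilon$, then $k_t=1$, so $\dot Q_t=[rq_t-\lambda p_t(1-p_t)]/\delta_t\le-1$.
- If $Q_t\le\beta(X)-\varepsilon$, then $k_t=0$, so $\dot Q_t=rQ_t$.

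Hence $Q_t\to\beta(X)$. Finally, $(T^*-K_t)/q_t\to1/(\lambda p^*(1-p^*))$ and $\lambda H(1-p^*)=\lambda H-s$, which gives (2). □

## Appendix D. Proof of Proposition 1(b) and (d)

**Part (d).** Let $v_a$ be the flow gain for $U(x)=-e^{-ax}$. Then $v_a(\delta,w,p)=e^{-aw}v_1(a\delta,0,p)$. If $\Delta>0$ and $a$ is small, (7) gives $v_a(\delta,w,p^*)<0$ for all $\delta\in(0,1]$ and all $w$. Since $v_a$ increases in $p$, every belief below $p^*$ contributes negatively to (3). A strategy that goes below $p^*$ with positive probability is therefore strictly improved by stopping there. □

**Part (b).** Let $h<s$. We first work with the kinked utility $U_\varepsilon(x)=x-\varepsilon(x-c)^+$, where $\varepsilon>0$ is small and $c$ is chosen below.

Concavity and $\lambda>s/h>1$ give $\ell\le0$ in (4), so the risky arm is always optimal after a breakthrough. Hence

$$v=\delta\Big[\lambda H(p-p^*)+\varepsilon D\Big(\frac{c-w}{\delta},p\Big)\Big],$$

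where

$$D(z,p)=\mathbb E\big[(s+X_S-z)^+-(X_S-z)^+\big]-\lambda p\,\mathbb E\big[(h+X_R-z)^+-(X_S-z)^+\big].$$

The function $D$ is bounded and Lipschitz. At $p=p^*$, it is zero for $z\le0$ and tends to zero as $z\to\infty$.

*Step 1: $D(\cdot,p^*)$ takes a positive value.* Suppose not. Integrating against $a^2e^{az}\,dz$ over the real line turns $(x-z)^+$ into $e^{ax}$, and so gives

$$\mathbb Ee^{aX_S}\le e^{ah}\,\mathbb Ee^{aX_R}\qquad\text{for all }a>0.$$

But

$$\log\mathbb Ee^{aX_S}=\frac1r\int_0^{as}\frac{e^y-1}{y}\,dy,\qquad \log\mathbb Ee^{aX_R}=\frac\lambda r\int_0^{ah}\frac{e^y-1}{y}\,dy .$$

Since $h<s$, the inequality fails for large $a$. Thus $D(\cdot,p^*)$ has a maximum $\bar D>0$ at some $\bar z>0$. Set $c=\bar z\,e^{-rT^*}$.

*Step 2: among strategies with $T\le T^*$, experimenting at full speed until $T^*$ is optimal up to $O(\varepsilon^3)$.* Let $t(y)$ be the time needed to reach belief $y$ at full speed. Any strategy reaches $y$ at date $t(y)+d$, where $d$ is the time spent on the safe arm by then. Put $d=\infty$ if $y$ is never reached. Up to a positive deterministic weight, belief $y$ contributes to (3) the expectation of

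$$e^{-rd}\Big[\lambda H(y-p^*)+\varepsilon D\big((c-W(y))\,e^{r(t(y)+d)},\,y\big)\Big]. \tag{10}$$

Full speed corresponds to $d=0$ and $W(y)=0$.

Relative to full speed, the first term of (10) loses at least $(1-e^{-r})\lambda H(y-p^*)\,\mathbb E_0\min\{d,1\}$. The second term gains at most

$$M\varepsilon\big[\mathbb E_0\min\{d,1\}+{\Pr}_0(W(y)>0,\ d\le1)\big]\le2M\varepsilon\,\mathbb E_0\min\{d,1\},$$

because safe payoffs arrive at rate 1 per unit of time on the safe arm. Full speed is therefore best at every $y\ge p^*+M'\varepsilon$, for a suitable constant $M'$.

Now let $p^*\le y\le p^*+M'\varepsilon$. Under any strategy, (10) is at most $\lambda H(y-p^*)+\varepsilon\bar D+O(\varepsilon^2)$. By the choice of $c$, full speed attains this bound up to $O(\varepsilon^2)$. Integrating over this interval of length $M'\varepsilon$ proves the claim.

*Step 3: going further is strictly better.* Continue at full speed down to the belief $p^*-\varepsilon\bar D/(2\lambda H)$. At each additional belief, (10) is at least $\varepsilon\bar D/2-O(\varepsilon^2)$. The payoff therefore rises by at least a positive multiple of $\varepsilon^2$. For small $\varepsilon$, the unrestricted value thus strictly exceeds the supremum over strategies with $T\le T^*$.

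This strict gap survives any sufficiently small uniform change in the utility function. Smoothing the kink and subtracting a small multiple of $e^{-x}$ gives a regular $U$ with the same property. Every optimal strategy for this $U$ has $T>T^*$ with positive probability. □
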